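\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\II}{\mathbb{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1:}\par\smallskip\noindent}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A spectral separation theorem for Chain Event Graphs and Bayesian Networks with analytic densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract: }Separation theorems say when a graph forces two sets of variables to be independent. We show that the graph also governs the dependence that remains when they are not. We treat Bayesian Networks (BNs) of continuous variables, and uncoloured Chain Event Graphs (CEGs) whose positions carry continuous measurements. The variables range over compact intervals, and the conditional densities are positive, analytic and not tied to one another. Let $m\ge1$ be the dimension of a smallest separator between two sets of vertices of a BN, or between two successive position cuts of a CEG. For almost every model, under Gaussian priors on the densities, the canonical correlations between the two satisfy
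$$\log(1/\rho_n)\sim\Gamma\,(m!\,n)^{1/m}.$$
The constant $\Gamma$ is the value of an explicit optimisation problem on the graph, weighted by the rates of analyticity. For a CEG with scalar measurements it is an effective resistance. In almost every such model the dimension of the smallest separator is therefore determined by the observed distribution, even when the separator is hidden. As an application we identify, up to Markov equivalence, the hidden graph of almost every such pure measurement model with at least two indicators per hidden variable.
\end{quotation}

\section{Introduction}

The directed acyclic graph (DAG) of a Bayesian Network (BN) answers the query $A\amalg B\mid C$ through d-separation~\cite{VP,LDLL}. In the discrete case this criterion misses no independence for almost all parameter values~\cite{Meek}. Chain Event Graphs (CEGs)~\cite{SA} describe processes in which different individuals pass through different sequences of situations, and Thwaites and Smith~\cite{TS} gave them a separation theorem of their own. In an uncoloured CEG, two position variables are independent under all compatible distributions exactly when there is a cut-vertex between the two positions or at the later one.

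Their proof applies the max-flow min-cut theorem, but needs only the case in which the minimum cut is one. It is natural to ask what larger cuts, and the flows through them, mean statistically. The question matters most when the separating variables are hidden, since we cannot then condition on them.

For linear Gaussian models the answer is trek separation, which gives the generic rank of a cross-covariance matrix as a minimum cut~\cite{STD}. For discrete models, ranks of probability tables have been used in a similar way~\cite{Chen}. The nonlinear continuous criteria known to us also rest on the rank of a finite matrix, and need extra structure for it to be informative. Spirtes~\cite{Spirtes} keeps part of the model linear. Prashant et al.~\cite{Prashant} use the Jacobian of a conditional mean in hierarchical models, under faithfulness and differentiability conditions. Li et al.~\cite{Li} use a cross-Hessian of the log-density, assuming that conditional scores are affine in the hidden variables.

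In this paper the conditional densities are arbitrary positive analytic functions on compact cubes. Dependence then typically has infinite rank, and we describe it by the whole sequence $\rho_1\ge\rho_2\ge\cdots$ of nonlinear canonical correlations~\cite{Lancaster}. We prove that for almost every model
\begin{equation}\label{law}
\log(1/\rho_n)\sim\Gamma\,(m!\,n)^{1/m}\qquad(n\to\infty).
\end{equation}
Here $m$, assumed positive, is the dimension of the smallest separator. The constant $\Gamma$ records how all the smallest separators are arranged in the graph, and how smoothly the densities depend on their variables. The DAG and the CEG are arbitrary, and we assume no linearity, additive noise or invertibility.

Some ingredients have a long history. The eigenvalues of a single analytic kernel decay exponentially~\cite{LR}, and rates of approximation detect the number of variables of an analytic function~\cite{KT}. Determinants were linked to disjoint paths by Lindstr\"om~\cite{Lind}. The closest results for networks concern the ranks of finite tensor networks. There the rank equals the minimum cut when all dimensions are powers of one integer, but not in general~\cite{Cui}, and asymptotic versions are known~\cite{Hastings,Yu}. Our constructions start from the idea, used in~\cite{Cui}, of sending digits along paths. For~(\ref{law}) we must also control the sizes of the singular values, place the capacities on vertices, and respect the normalisation of conditional densities.

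Section~2 introduces the models through two small examples. Section~3 defines $m$ and $\Gamma$, and states the theorems and their corollaries. Section~4 discusses their limits. The proofs are collected in the appendix.

\section{Graphs with continuous measurements}

\subsection{Tables}

Each continuous coordinate takes values in $\II=[-1,1]$. Integrals and densities refer to the uniform probability measure on a cube. Let $p_0=1,p_1,p_2,\dots$ be the orthonormal Legendre polynomials. For a multi-index $j$, let $p_j$ be the corresponding product and $|j|$ its total degree. Each coordinate $u$ has a {\it rate} $\alpha_u>0$, and $\alpha\cdot j=\sum_u\alpha_uj_u$.

\begin{defn}
{\bf Analytic table.} A {\rm table} is a real function $f(x,y)=\sum_j\hat f_j\,p_j(x,y)$ of {\rm old} coordinates $x$ and {\rm new} coordinates $y$; either list may be empty. It is {\rm $\alpha$-analytic} if
$$\sum_j|\hat f_j|\,e^{(1-\epsilon)\alpha\cdot j}<\infty\quad\hbox{for every }\epsilon>0.$$
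The coefficient $\hat f_j$ is {\rm free} if $j$ is non-zero in some new coordinate.
\end{defn}

The condition says that $f$ extends holomorphically to a product of ellipses with foci $\pm1$, the semi-axes for coordinate $u$ summing to $e^{\alpha_u}$ (see~\cite{Szego}). Every function analytic near the cube satisfies it for some rates. Changing free coefficients leaves $\int f\,dy$ unchanged.

\subsection{Measured Chain Event Graphs}

We take our terminology from~\cite{TS}. A {\it simple}, or uncoloured, CEG $\CC$ is a finite DAG with one root $w_0$ and one sink $w_\infty$. Parallel edges are allowed, and no edge-probabilities are constrained to be equal. Vertices other than the sink are {\it positions}, and root-to-sink paths are {\it routes}. A {\it position cut} is a set of positions met exactly once by every route. A non-empty set of routes $\Lambda$ is {\it intrinsic} if it contains every route of the subgraph $\CC_\Lambda$ that it spans.

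\begin{defn}
{\bf Measured CEG.} Give each position $w$ of a simple CEG a {\rm measurement} $x_w\in\II^{d_w}$, where $d_w\ge0$ and the coordinates share a rate $\alpha_w$. The root and sink have dimension zero. A {\rm model} assigns to each edge $e=e(w,w')$ a strictly positive $\alpha$-analytic table $f_e(x_w,x_{w'})$, such that
$$\sum_{e\ {\rm leaving}\ w}\ \int f_e(x_w,x_{w'})\,dx_{w'}=1 .$$
\end{defn}

An individual at $w$ with measurement $x_w$ chooses the next edge and the next measurement according to these tables. When every $d_w$ is zero we recover the simple CEGs of~\cite{TS}.

For a position cut $W$, let $Y(W)=(w,x_w)$ record the position of $W$ visited and its measurement. A {\it query} consists of an intrinsic event $\Lambda$ and two position cuts $W_a,W_b$, where every route meets $W_a$ strictly before $W_b$. It concerns the joint law of $Y(W_a)$ and $Y(W_b)$ given $\Lambda$.

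\begin{ex}
Patients enter a clinic by referral ($w_1$) or through screening ($w_2$), and a marker is measured on entry. Referred patients have surgery ($w_3$). Screened patients have either surgery or a drug ($w_4$). The response to either treatment is a scalar which is not recorded. All patients then attend a review ($w_5$), where the marker is measured again. The edges are
$$w_0w_1,\ w_0w_2,\ w_1w_3,\ w_2w_3,\ w_2w_4,\ w_3w_5,\ w_4w_5,\ w_5w_\infty,$$
and $w_1,\dots,w_5$ have dimension one. We ask how the review depends on the entry data, so $W_a=\{w_1,w_2\}$ and $W_b=\{w_5\}$.
\end{ex}

\subsection{Bayesian Networks}

\begin{defn}
{\bf Analytic BN.} Give each vertex $v$ of a finite DAG a variable $x_v\in\II$ with rate $\alpha_v$. A {\rm model} assigns to each $v$ a strictly positive $\alpha$-analytic table $f_v(x_{{\rm pa}(v)},x_v)$ with $\int f_v\,dx_v=1$. The joint density is $\prod_vf_v$.
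\end{defn}

A {\it query} consists of disjoint vertex sets $A,B,C$, with $A$ and $B$ non-empty, and a value $x_C$. It concerns the joint law of $X_A$ and $X_B$ given $X_C=x_C$. All other variables are integrated out, and so may be hidden. We write $V^*$ for $A\cup B\cup C$ together with its ancestors.

\begin{ex}
A psychologist records four scores, $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$. She believes that they are driven by one, two or three independent hidden traits, each a parent of all four scores. She has no reason to think the effects linear. None of the three DAGs implies any conditional independence among the scores.
\end{ex}

\subsection{Typical models}

As with d-separation, special tables can hide features of the graph. There is no Lebesgue measure on a space of functions, so we use Gaussian measures.

\begin{defn}
{\bf Typical model.} Start from any model. Add to each free coefficient $\hat f_j$ of each table an independent $N(0,\tau_j^2)$ variable, where
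$$\log\tau_j=-\alpha\cdot j+o(|j|),$$
and condition on all tables being strictly positive. A property holds for a {\rm typical} model if it has probability one under every prior of this form.
\end{defn}

The perturbed tables are correctly normalised. They are almost surely $\alpha$-analytic, since the sum in Definition~1 has finite expectation. In particular the perturbation converges uniformly. Its head and tail are independent, so it is uniformly small with positive probability, and the conditioning is legitimate. The query is always fixed before the model is drawn.

\subsection{Canonical correlations}

Let $Y,Y'$ have joint density $p(y,y')$. The integral operator with kernel $p(y,y')/\sqrt{p(y)p(y')}$ has singular values $1=\rho_0\ge\rho_1\ge\cdots$, the {\it canonical correlations}. Thus $\rho_1$ is the largest correlation between a function of $Y$ and a function of $Y'$, and $\rho_2$ is the largest between functions uncorrelated with that first pair. Independence is the statement $\rho_1=0$.

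It is easier to work with a kernel that is multilinear in the tables. For a BN query put
$$K[f](x_A,x_B)=\int\prod_{v\in V^*}f_v\ \,dx_{V^*\setminus(A\cup B\cup C)} .$$
For a CEG query we work inside $\CC_\Lambda$, and call a directed path from $W_a$ to $W_b$ a {\it link}. Put
$$K[f]\big((w,x_w),(w',x_{w'})\big)=\sum_{{\rm links}\ \pi\ {\rm from}\ w\ {\rm to}\ w'}\ \int\prod_{e\in\pi}f_e ,$$
where we integrate over the measurements at the interior positions of $\pi$. These formulae make sense for any $\alpha$-analytic tables, whether or not they are positive or normalised. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $K[f]$ as an operator between $L^2$ spaces.

\begin{lem}
For each model and query there is a $c\ge1$ such that $c^{-1}\sigma_{n+1}\le\rho_n\le c\,\sigma_{n+1}$ for all $n\ge0$.
\end{lem}

\section{A spectral separation theorem}

\subsection{Separators and flows}

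Put $\nu_u=1$ if $u$ belongs to one of the two queried sets ($W_a,W_b$ or $A,B$), and $\nu_u=2$ otherwise. The {\it weight} of $u$ is $\beta_u=\nu_u\alpha_u$. Dependence is smoothed once as it enters an intermediate variable and once as it leaves, which explains the factor two.

\begin{defn}
{\bf Width and resistance of a CEG query.} A {\rm separator} is a set of positions, each lying on some link, which meets every link. Its {\rm dimension} is the largest $d_w$ among its members. The {\rm width} $m$ is the least dimension of a separator.

Suppose $m\ge1$. A {\rm unit flow} is a probability distribution on those links all of whose positions have $d_w\ge m$. Writing $\phi_w$ for the probability that the link contains $w$, the {\rm resistance} is
$$\Gamma=\min_{\rm unit\ flows}\ \sum_{w:\,d_w=m}\beta_w\,\phi_w^{\,1+1/m}.$$
\end{defn}

Unit flows exist, since otherwise the positions of dimension below $m$ would contain a separator. When $m=1$, $\Gamma$ is the effective resistance between the two cuts. Positions of dimension one act as resistors, those of higher dimension as perfect conductors, and those of dimension zero as breaks. Current may follow an edge only in its own direction.

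For a BN query, the {\it scope} of $f_v$ is $(\{v\}\cup{\rm pa}(v))\setminus C$. Let $H$ be the undirected graph on $V^*\setminus C$ in which the scope of each $f_v$, $v\in V^*$, is made complete. This is the moralised ancestral graph with $C$ removed.

\begin{defn}
{\bf Width and resistance of a BN query.} A {\rm separator} is a set of vertices of $H$ which meets every path from $A$ to $B$. The {\rm width} $m$ is the least size of a separator. If $m\ge1$, the {\rm resistance} is
$$\Gamma=\inf\Big\{\frac1m\sum_u\beta_u\lambda_u\ :\ \lambda_u>0,\ \ \prod_{u\in S}\lambda_u\ge1\hbox{ for all separators $S$ with }|S|=m\Big\}.$$
\end{defn}

By~\cite{LDLL}, a set $S$ of vertices of $H$ which avoids $A\cup B$ is a separator exactly when $S\cup C$ d-separates $A$ from $B$. We also let $S$ meet $A$ and $B$, so separators always exist. The problem defining $\Gamma$ is convex in the variables $\log\lambda_u$. Both definitions are relatives of Duffin's extremal length~\cite{Duffin}, and in both $0<\Gamma<\infty$.

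The two definitions differ because an individual takes one route through a CEG, but has a value for every variable of a BN. Capacities therefore add across a cut in the first case and multiply in the second.

If $m=0$ in a BN, then $\rho_1=0$ by d-separation. If $m=0$ in a CEG, then some separator $S$ carries no measurements. The first position of $S$ visited renders the two cuts independent, so $\rho_n=0$ for $n\ge|S|$. The case $|S|=1$ is the cut-vertex of~\cite{TS}. Our theorems cover every other case.

\subsection{Theorems and corollaries}

Write $c_d=\frac{d}{d+1}(d!)^{1/d}$, so that $\sum_{r\le n}(d!\,r)^{1/d}\sim c_d\,n^{1+1/d}$. We take $\log(1/0)=\infty$.

\begin{thm}
Consider a query of width $m\ge1$ and resistance $\Gamma$ in a measured CEG.

\noindent(i) For every model, $\ \sum_{r=1}^n\log(1/\rho_r)\ge(c_m\Gamma-o(1))\,n^{1+1/m}$.

\noindent(ii) For a typical model, $\ \log(1/\rho_n)\sim\Gamma\,(m!\,n)^{1/m}$.
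\end{thm}

\begin{thm}
Statements (i) and (ii) also hold for every query of width $m\ge1$ and resistance $\Gamma$ in an analytic BN.
\end{thm}

Summing (ii) gives equality in (i). So the graph and the rates limit how much dependence a model can have, and typical models reach the limit.

\bigskip
\noindent{\bf Example 1 continued.} {\it Let all rates equal $\alpha$. The width is one, and the best flow sends half a unit along each of $w_1w_3w_5$ and $w_2w_4w_5$. So typically $\log(1/\rho_n)\sim\frac52\alpha n$. Conditioning on surgery forces all the flow through $w_3$, and the constant rises to $\frac72\alpha$. If $w_3$ carried no measurement, the same conditioning would give independence. If all five measurements were two-dimensional, the unconditional law would be $(1+3/\sqrt2)\,\alpha\sqrt{2n}$.}

\bigskip
\noindent{\bf Example 2 continued.} {\it Let all rates equal $\alpha$. With one trait, the only smallest separator is that trait. With two, the smallest separators are $A$, $B$ and the pair of traits. With three, they are $A$ and $B$. Typically $\log(1/\rho_n)$ is asymptotic to
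$$2\alpha n,\qquad 4\alpha\sqrt{2n},\qquad 2\alpha\sqrt{2n}$$
in the three cases respectively.}

\bigskip
In a BN query of width one, $\Gamma$ is the total weight of the vertices which separate $A$ from $B$ on their own. So every such vertex contributes to the decay, whether or not it is observed.

The width can be recovered without knowing the rates. Moreover, a hidden variable from outside the graph cannot explain the dependence with fewer dimensions.

\begin{cor}
For a query of width $m\ge1$ and a typical model of either kind,
$$m=\lim_{n\to\infty}\frac{\log n}{\log\log(1/\rho_n)} .$$
If the joint density of the two queried variables is a finite sum of terms $\int_{\II^q}F(y,z)\,G(y',z)\,dz$, with each $F$ analytic (for any rates) and each $G$ bounded, then $q\ge m$.
\end{cor}

Jointly Gaussian vectors also obey a law of the form~(\ref{law}), since their canonical correlations are the products of powers of the linear ones. There the exponent is governed by the rank of the cross-covariance matrix, which can be smaller than $m$. For instance, let $c$ have three parents $a,b_1,b_2$ with no other edges, and take $A=\{a,c\}$, $B=\{b_1,b_2\}$. The Gaussian rank is one, but the width is two. Linear models reveal trek separators, whereas typical analytic models reveal d-separators.

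A {\it pure measurement model} is a BN in which each observed variable, or {\it indicator}, has no children and exactly one parent, which is hidden. The DAG among the hidden variables is arbitrary. The next result is a nonlinear counterpart of the linear theory of Silva et al.~\cite{Silva}, whose strategy we follow.

\begin{cor}
Consider analytic BNs which are pure measurement models with at least two indicators for each hidden variable. There is a rule, using only the distribution of the indicators, which for a typical model returns the number of hidden variables, the grouping of the indicators by parent, and the Markov equivalence class of the hidden DAG.
\end{cor}

\subsection{The steps of the proof}

Both theorems follow from three lemmas on the quantity
$$\LL_n(K)=-\log(\sigma_1\sigma_2\cdots\sigma_n).$$
Each lemma applies to both kinds of graph, for a query with $m\ge1$. The first is the cut bound. To pass $n$ linearly independent functions through a small separator we need polynomials of high degree, and analytic tables give these small coefficients.

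\begin{lem}
For all $\alpha$-analytic tables, $\LL_n(K[f])\ge(c_m\Gamma-o(1))\,n^{1+1/m}$.
\end{lem}

The second builds tables from a flow. A {\it probe} is a family $h$ of tables, one for each table occurring in $K$, whose only non-zero coefficients are free and satisfy $\hat h_j=O(e^{-(1+\epsilon)\alpha\cdot j})$ for some $\epsilon>0$. It is a direction in which a model can be moved.

\begin{lem}
For each $\delta>0$ there is a probe $h$ with $\LL_n(K[h])\le(c_m\Gamma+\delta)\,n^{1+1/m}$ for all large $n$.
\end{lem}

The third passes from one probe to almost all models, in the manner of prevalence arguments~\cite{HSY}.

\begin{lem}
If $h$ is a probe and $K[h]$ has infinite rank, then a typical model has $\LL_n(K[f])\le\LL_n(K[h])+O(n\log n)$.
\end{lem}

\section{Discussion}

Independence is the extreme case of a general relation between cuts and dependence. In the models studied here, the smallest separators typically fix the exponent with which canonical correlations decay. Their arrangement and their rates fix the constant.

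Some regularity is essential. Any cube is Borel isomorphic to an interval, so with merely measurable densities the dimension of a hidden variable has no observable meaning. We have used analyticity and compact ranges, and have not treated unbounded variables. Our results also describe the population distribution. The correlations involved become very small, so Corollary~2 is a statement about identifiability and does not supply a practical test.

We have not allowed colours. Part (i) of each theorem survives when tables are constrained to be equal, since it holds for every model. Part (ii) can fail: two parallel positions with identical incoming and outgoing tables act as one position, which can raise the resistance. The right constant for coloured graphs is left open. So is a common generalisation of the two theorems, in which each route of a CEG carries its own DAG of measurements.

\section*{Appendix: Proofs}

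We use four standard facts.
\begin{itemize}
\item[(F1)] Give the vertices of a finite graph, directed or not, capacities in $[0,\infty]$, and fix two vertex sets. The largest total weight of paths between them that respects the capacities equals the least capacity of a vertex set meeting all such paths. With unit capacities the maximum is attained by disjoint paths~\cite{FF}.
\item[(F2)] For compact $K$ and orthonormal families $\varphi_r,\psi_s$, we have $|\det(\langle\varphi_r,K\psi_s\rangle)_{r,s\le n}|\le\sigma_1\cdots\sigma_n$, with equality for the leading singular vectors. Also $\sigma_n(UKV)\le\|U\|\,\|V\|\,\sigma_n(K)$~\cite{Simon}.
\item[(F3)] $|p_j|\le\sqrt{2j+1}$ on $\II$, and $xp_j=b_{j+1}p_{j+1}+b_jp_{j-1}$ with $b_j\to\frac12$~\cite{Szego}.
\item[(F4)] The law of independent normal variables with variances $\tau_j^2$ has the same null sets as its translate by $(t_j)$ whenever $\sum_jt_j^2/\tau_j^2<\infty$~\cite{Kak}.
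\end{itemize}

\pf{Lemma~1}
In a BN the tables outside $V^*$ integrate to one, so the joint density is a constant multiple of $K[f]$. In a CEG it is a constant multiple of $K[f]$ times two further factors. These are the density of arriving at $(w,x_w)$ within $\CC_\Lambda$, and the probability of staying in $\CC_\Lambda$ after $(w',x_{w'})$. These factors and the two marginal densities are continuous and positive on compact sets. So the operator defining the $\rho_n$ is $UK[f]V$, with $U,V$ bounded and boundedly invertible. Now apply (F2). \done

\pf{Lemma~2}
{\bf 1. Distinct multi-indices.} Let $\mathcal J\subset\{0,1,\dots\}^d$ have $n\ge1$ elements, and let $\mu_u=\frac12+\frac1n\sum_{j\in\mathcal J}j_u$. We claim that
\begin{equation}\label{simplex}
\prod_u\mu_u\ge\frac{d!\,n}{(d+1)^d},\qquad\quad \sum_{j\in\mathcal J}|j|\ge c_d\,n^{1+1/d}-\frac{dn}2 .
\end{equation}
The union of the cubes $j+[0,1]^d$ has volume $n$ and centroid $\mu$, so $\sum_ux_u/\mu_u$ has mean $d$ on it. Among subsets of the positive orthant of volume $n$, this mean is least on the simplex $\{\sum_ux_u/\mu_u\le t\}$ with $t^d\prod_u\mu_u=d!\,n$. There it equals $dt/(d+1)$. Hence $t\le d+1$, which is the first inequality. The second follows by the inequality of arithmetic and geometric means.

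\step{2. Grading by degree.} Introduce a variable $z_u$ for each vertex of $H$, or for each position. In every table (after substituting $x_C$), multiply each Legendre term by $z_u$ raised to its degree in $x_u$, for all $u$. Then $K[f]$ becomes a series $K(z)=\sum_kK_kz^k$. By Definition~1 and (F3),
$$M_\epsilon=\sum_k\|K_k\|\,e^{(1-\epsilon)\alpha\cdot k}<\infty\qquad(0<\epsilon<1).$$
We may assume $\sigma_n>0$. Take the leading singular vectors of $K[f]$, and put
$$D(z)=\det\big(\langle\varphi_r,K(z)\psi_s\rangle\big)_{r,s\le n}=\sum_kD_kz^k .$$
Expanding the determinant gives $\sum_k|D_k|e^{(1-\epsilon)\alpha\cdot k}\le n!\,M_\epsilon^n$. Setting every $z_u=1$, we get
$$\LL_n(K[f])\ge(1-\epsilon)\min\{\alpha\cdot k:D_k\ne0\}-\log(n!\,M_\epsilon^n).$$
Since $\epsilon$ is arbitrary, it suffices to show that, uniformly in $k$,
\begin{equation}\label{goal}
D_k\ne0\ \Longrightarrow\ \alpha\cdot k\ge(c_m\Gamma-o(1))\,n^{1+1/m}.
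\end{equation}

\step{3. BNs.} Let $S$ be a separator of size $m$. Let $V_A$ be the union of the components of $H-S$ that meet $A$, and let $V_B$ be the rest of $H-S$. Each scope is complete, so it lies in $V_A\cup S$ or in $V_B\cup S$. Split the product of the graded tables accordingly as $\Phi_A\Phi_B$. Parseval's identity on $\II^S$ gives
$$\langle\varphi,K(z)\psi\rangle=\sum_jF_j(\varphi)\,G_j(\psi),$$
where $F_j(\varphi)=\int\varphi\,\Phi_A\,p_j(x_S)$ and $G_j(\psi)=\int\psi\,\Phi_B\,p_j(x_S)$.

The coefficient of $z^k$ in $\Phi_A$ has degree at most $k_u$ in $x_u$. If $u\in S\setminus A$ then $\varphi$ does not involve $x_u$, so $F_j$ is divisible by $z_u^{j_u}$. Likewise $G_j$ is divisible by $z_u^{j_u}$ for $u\in S\setminus B$.

By the Cauchy--Binet formula, $D(z)$ is a sum over sets $\mathcal J$ of $n$ distinct multi-indices. The term for $\mathcal J$ is divisible by $\prod_{j\in\mathcal J}\prod_{u\in S}z_u^{\nu_uj_u}$. So if $D_k\ne0$, some $\mathcal J$ has $\nu_u\sum_{j\in\mathcal J}j_u\le k_u$ for all $u\in S$. Put
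$$\lambda_u=\frac{m+1}{(m!\,n)^{1/m}}\Big(\frac{k_u}{\nu_un}+\frac12\Big)$$
for every vertex $u$ of $H$. By~(\ref{simplex}), $\prod_{u\in S}\lambda_u\ge1$. The numbers $\lambda_u$ do not depend on $S$, so $\sum_u\beta_u\lambda_u\ge m\Gamma$. This rearranges to $\alpha\cdot k\ge c_m\Gamma n^{1+1/m}-O(n)$.

\step{4. CEGs.} Let $S$ be a separator of dimension $m$. Split each link at its first position $w\in S$, and apply Parseval's identity in $x_w$. This gives
$$\langle\varphi,K(z)\psi\rangle=\sum_{w\in S}\sum_jF_{w,j}(\varphi)\,G_{w,j}(\psi).$$
Here $F_{w,j}$ is divisible by $z_w^{|j|}$ unless $w\in W_a$, and $G_{w,j}$ is divisible by $z_w^{|j|}$ unless $w\in W_b$. Suppose $D_k\ne0$. By Cauchy--Binet and~(\ref{simplex}) there are integers $n_w\ge0$ with $\sum_{w\in S}n_w=n$, such that $n_w\le1$ if $d_w=0$, and
$$c_d\,n_w^{1+1/d}\le k_w/\nu_w+dn/2\qquad\hbox{if }d=d_w\ge1 .$$
We may assume $\alpha\cdot k\le c_m\Gamma n^{1+1/m}$. Then $n_w=o(n)$ whenever $d_w<m$. For each position of dimension $m$ define $\lambda_w$ by
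$$c_m(n\lambda_w)^{1+1/m}=k_w/\nu_w+mn/2 .$$
Then $n_w\le n\lambda_w$ for such positions in $S$. Give the positions of dimension $m$ capacity $\lambda_w$, those of lower dimension capacity $0$, and those of higher dimension capacity $\infty$. We have shown that every separator has capacity at least $1-o(1)$. By (F1) there is a unit flow with $\phi_w\le(1+o(1))\lambda_w$ whenever $d_w=m$. Hence
$$\sum_{w:\,d_w=m}\beta_w\lambda_w^{1+1/m}\ge\Gamma-o(1),$$
which gives~(\ref{goal}). \done

\pf{Lemma~3 for CEGs}
Fix $\epsilon>0$ and a unit flow with rational probabilities. Choose a periodic sequence of links $\pi_1,\pi_2,\dots$ with these frequencies. Every position used has $d_w\ge m\ge1$.

At each such $w$, list the non-constant Legendre products in order of total degree. The $s$th has degree $(1+o(1))(d_w!\,s)^{1/d_w}$. If $\pi_r$ is the $s$th link of the sequence to contain $w$, let $q^r_w$ be the $s$th product and $g_w^r$ its degree. For $e=e(w,w')$ put
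$$h_e=\sum_{r:\,e\in\pi_r}e^{-(1+\epsilon)(\alpha_wg^r_w+\alpha_{w'}g^r_{w'})}\ q_w^r(x_w)\,q_{w'}^r(x_{w'}).$$
This is a probe. In $K[h]$, orthonormality forces consecutive edges to use the same $r$. So $K[h]$ is a sum of rank-one terms indexed by $r$, with orthonormal functions at each end. Its singular values are the numbers $\exp\{-(1+\epsilon)\sum_{w\in\pi_r}\beta_wg_w^r\}$.

Among the first $n$ links, $\phi_wn+O(1)$ contain $w$. Hence
$$\LL_n(K[h])\le(1+\epsilon+o(1))\sum_{w:\,\phi_w>0}\beta_w\,c_{d_w}(\phi_wn)^{1+1/d_w}.$$
Positions with $d_w>m$ contribute $o(n^{1+1/m})$. It remains to take $\epsilon$ small and the flow nearly optimal. \done

\bigskip
For BNs we first solve a finite problem. From now on an {\it $A$--$B$ path} is a path of $H$ that meets $A$ only in its first vertex and $B$ only in its last. By (F1) there are $m$ disjoint $A$--$B$ paths. Choose them with as few vertices as possible, and call them the {\it rails} $R_1,\dots,R_m$. No rail has a chord, and every $A$--$B$ path meets a rail.

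A {\it design} gives each vertex $u$ of $H$ a set of $s_u$ states, and each edge $uv$ an $s_u\times s_v$ matrix $g_{uv}$. The {\it matrix of the design} has its rows indexed by the states on $A$ and its columns by the states on $B$. Its entries are $\sum\prod_{uv}g_{uv}(a_u,a_v)$, summed over the states of the other vertices. The design {\it achieves} $(\lambda,\gamma)$ if there are positive reals $N_1,\dots,N_m$ such that
$$s_u\le N_i\lambda_u\quad(u\in R_i),\qquad\quad\hbox{rank of its matrix}\ \ge\gamma N_1\cdots N_m .$$
Nothing is required of the sizes off the rails.

\begin{lem}
Suppose $\lambda_u>0$ for all $u$, and $\prod_{u\in S}\lambda_u\ge1$ for every separator of size $m$. Then for each $0<\epsilon<1$ some design achieves $(\lambda,1-\epsilon)$.
\end{lem}

\pf{Lemma~5}
We can multiply two designs by taking products of state sets and Kronecker products of edge matrices. Ranks then multiply. So if $(\lambda,\gamma)$ and $(\lambda',\gamma')$ are achieved, so is $(\lambda\lambda',\gamma\gamma')$. Below, unmentioned vertices have one state, and unmentioned edges carry matrices of ones. Let $P\ge Q\ge1$ be integers, and put $\gamma=P/Q$.

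\step{1. Two basic designs.} A {\it path design} has $P$ states at each vertex of a path from $A$ to $B$, and identity matrices along it. Its rank is $P$.

For a {\it transfer design}, let $u\notin B$ and $v\notin A$ lie on different rails. Suppose they are joined by a path whose interior avoids $A$, $B$ and the rails. Give $P$ states to this path, to the rail of $u$ up to $u$, and to the rail of $v$ from $v$ onwards. Give $Q$ states to the rest of these two rails.

Let $U$ be a $P\times Q$ matrix any $Q$ of whose rows are independent. Let $E$ be a $P\times P$ zero--one matrix with $Q$ ones in each row and column. Put $U$ on the rail edge leaving $u$, $U^T$ on the rail edge entering $v$, and $E$ on one edge of the joining path. Put identities on all other edges of the two rails and the path. The matrix of the design has entry
$$U(a,b')\,E(a,a')\,U(a',b)$$
in row $(a,b)$ and column $(b',a')$, where $a,a'\le P$ and $b,b'\le Q$. It factors through the $PQ$ pairs $(a,a')$ with $E(a,a')=1$. The first factor is block diagonal in $a$, and the second is block diagonal in $a'$. Up to transposition, every block consists of $Q$ rows of $U$. So the rank is $PQ$.

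\step{2. A fractional gain along any path.} Let $\pi$ be an $A$--$B$ path, with indicator function $1_\pi$. We show that $(\gamma^{1_\pi},\gamma)$ is achieved. Let $u_1,\dots,u_r$ be the vertices of $\pi$ that lie on rails, in order. Write $[\le u]$ and $[\ge u]$ for the indicators of the parts of the rail of $u$ up to $u$ and from $u$, both including $u$. For $0\le t\le r$ we achieve
$$\big(\gamma^{[\le u_t]+[\ge u_{t+1}]},\ \gamma\big),$$
where the terms in $u_0$ and $u_{r+1}$ are omitted. In each case we take $N_i=Q$ on the one or two rails involved, and $N_i=1$ on the others.
\begin{itemize}
\item For $t=0$, use the path design that follows $\pi$ to $u_1$ and then the rail to $B$. The case $t=r$ is symmetric.
\item If $u_{t+1}$ comes after $u_t$ on the same rail, use the path design on that rail, with the part between them replaced by the part of $\pi$ between them.
\item If $u_{t+1}$ comes before $u_t$ on the same rail, use the path design on the rail.
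\item If they lie on different rails, use the transfer design along $\pi$.
\end{itemize}
Multiply these $r+1$ designs. On the rails the exponents sum to $1_\pi$ plus $r$ indicators of whole rails, and the second entries multiply to $\gamma^{r+1}$. Absorbing those $r$ factors of $\gamma$ into the $N_i$ leaves $(\gamma^{1_\pi},\gamma)$.

\step{3. Combining paths.} Give $u$ capacity $T+\log\lambda_u$. For large $T$ these capacities are positive and every separator has capacity at least $mT$. This holds by hypothesis for separators of size $m$, and by the choice of $T$ for larger ones. By (F1) there are weights $x_\pi\ge0$ on the $A$--$B$ paths with
$$\sum_\pi x_\pi\ge mT,\qquad\sum_{\pi\ni u}x_\pi\le T+\log\lambda_u .$$
Choose rationals $1\le\gamma_\pi\le e^{x_\pi}$ with $\prod_\pi\gamma_\pi\ge(1-\epsilon)e^{mT}$. The product of the corresponding designs from Step~2 achieves $(e^T\lambda,(1-\epsilon)e^{mT})$. Now absorb $e^T$ into each $N_i$. \done

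\pf{Lemma~3 for BNs}
Fix $0<\epsilon<1$ and a feasible $\lambda$ in Definition~6. Take a design from Lemma~5, of rank $r\ge(1-\epsilon)\prod_iN_i$. We shall place infinitely many copies of it among the Legendre polynomials, wasting almost no degrees.

\step{1. Slots.} Assign each edge of $H$ to a table $f_v$, $v\in V^*$, whose scope contains it. Let $g_v$ be the product of the entries of the matrices assigned to $f_v$, regarded as a function of the states on its scope.

The {\it slots} at a vertex $u$ of $H$ are the tables whose scopes contain $u$, together with one {\it test slot} if $u\in A\cup B$. We call $f_u$ the {\it own} slot of $u$. There is always another slot, because $u$ lies in $A\cup B$ or has a child in $V^*$.

If the rail edge from $u$ to $u'$ is assigned to $f_v$, then $f_v$ is the {\it outgoing} slot at $u$ and the {\it incoming} slot at $u'$. The test slot is incoming at the first vertex of a rail and outgoing at the last. Rails have no chords, so each table receives at most one edge of each rail. Each rail vertex therefore has distinct incoming and outgoing slots. All other slots are {\it plain}.

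\step{2. Polynomials for the slots.} Number the states of $u$ by $a=0,\dots,s_u-1$. Put $\theta_a=(\frac\pi2+2\pi a)/s_u$ and $y_a=\cos\theta_a$. The points $y_a$ are distinct, since $\theta_a+\theta_b$ is never a multiple of $2\pi$. We choose a polynomial $\ell_a$ for each plain slot and state.

If $u$ is on a rail, choose $\ell_a$ with mean zero and $\ell_a(y_b)=\delta_{ab}$. The mean can be corrected by adding a multiple of $\prod_b(x-y_b)^2$.

If $u$ is off the rails, take one more point $y_*$. For slots other than the own slot, choose $\ell_a$ with $\ell_a(y_b)=\delta_{ab}$ and $\ell_a(y_*)=0$. For the own slot, choose $\ell_a$ so that $\int\ell_aq=q(y_a)-q(y_*)$ for every polynomial $q$ up to the total degree used by the other slots. Taking $q=1$ shows that it has mean zero. The integral of a product of one polynomial from each slot at $u$ is then $1$ if all their states agree, and $0$ otherwise.

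Let $\Delta$ bound, at every vertex, the sum over its plain slots of the largest degree used. For a rail vertex $u$ and an integer $J\ge0$ put
$$e^u_{J,a}=s_u^{-1/2}\sum_{t=0}^{s_u-1}e^{\,{\rm i}t\theta_a}\,p_{s_uJ+t}(x_u).$$
These complex polynomials are orthonormal as $(J,a)$ varies.

\step{3. The tables.} Fix a large integer $L$. For $\xi\ge1$ let $\Omega_\xi$ be the {\it window} of $L$ consecutive integers starting at $\xi(L+\Delta)$. For a rail edge $uu'$ put $\kappa_{uu'}=(1+\epsilon)(L+\Delta)(\alpha_us_u+\alpha_{u'}s_{u'})$, and define
$$h_v=\chi_v\sum_a g_v(a)\prod_{u}\ell_{a_u}(x_u)\prod_{uu'}\Big(\sum_{\xi\ge1}e^{-\kappa_{uu'}\xi}\sum_{J\in\Omega_\xi}\overline{e^u_{J,a_u}}\ e^{u'}_{J,a_{u'}}\Big).$$
The outer sum is over the states on the scope of $f_v$. The first product is over the vertices at which $f_v$ is plain, and the second is over the rail edges assigned to $f_v$. If $v\in C$, then $\chi_v$ is a polynomial in $x_v$ with mean zero which equals $1$ at the conditioning value. Otherwise $\chi_v=1$.

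Each $h_v$ has mean zero in $x_v$. Terms from the window $\Omega_\xi$ have degree $s_u\xi(L+\Delta)+O(1)$ in $x_u$, so the coefficients are $O(e^{-(1+\epsilon)\alpha\cdot j})$. Thus $h$ is a probe, except that it is complex. We repair this in Step~6.

\step{4. Blocks.} As row functions take products over $u\in A$. The factor is $e^u_{J_i,a_u}$ if $u$ starts the rail $R_i$, with $J_i$ in some window, and otherwise it is the polynomial $\ell_{a_u}$ of the test slot. Define column functions on $B$ in the same way, using $\overline{e^u_{J_i,a_u}}$. Let $\mathcal M$ be the matrix of the integrals $\iint\varphi\,K[h]\,\psi$ over these functions. Each family is an orthonormal family tensored with a fixed finite one, so $\sigma_n(\mathcal M)=O(\sigma_n(K[h]))$ by (F2).

We compute an entry of $\mathcal M$ one variable at a time. A vertex off the rails forces the states in all its slots to agree. A rail vertex contributes
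\begin{equation}\label{rail}
\int e^u_{J,a}\ q\ \overline{e^u_{J',a'}}\ dx_u,
\end{equation}
where $q$ is the product of its plain polynomials. As $\deg q\le\Delta$, this vanishes when $|J-J'|>\Delta$. Distinct windows are further apart than $\Delta$, so the window is constant along each rail. Hence $\mathcal M$ is block diagonal, with blocks $e^{-\kappa\cdot\xi}\mathcal B_\xi$ indexed by $\xi=(\xi_1,\dots,\xi_m)$, where
$$\kappa_i=(1+\epsilon)(L+\Delta)\sum_{u\in R_i}\beta_us_u .$$

Measure each $J$ from the start of its window. The matrices $\mathcal B_\xi$ then have the same finite index sets, and depend on $\xi$ only through the integrals~(\ref{rail}). By (F3) they converge to a matrix $\mathcal B$ as $\min_i\xi_i\to\infty$. To obtain $\mathcal B$ we replace the $p_j$ by the standard basis of $\ell^2(\mathbb Z)$, and replace multiplication by $x$ by the average $X$ of the two unit shifts. Every $J$ now runs over $0,\dots,L-1$.

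\step{5. The rank of $\mathcal B$.} Let every $J$ run over all of $\mathbb Z$ instead. We obtain a block matrix $\mathcal T(J,J')$, with $J,J'\in\mathbb Z^m$, which depends only on $J-J'$ and vanishes outside a bounded range. It does not depend on $L$. Put $\widehat{\mathcal T}(z)=\sum_Jz^J\,\mathcal T(J,0)$.

We claim that $\widehat{\mathcal T}({\rm i},\dots,{\rm i})$ is the matrix of the design. Since $e^{{\rm i}s_u\theta_a}={\rm i}$, the sequence $\sum_J{\rm i}^Je^u_{J,a}$ has $j$th entry $s_u^{-1/2}e^{{\rm i}j\theta_a}$. So $X$ multiplies it by $y_a$. If this sequence enters the incoming slot at $u$, then~(\ref{rail}) becomes ${\rm i}^{J'}q(y_a)\,\delta_{aa'}$. By Step~2 this is ${\rm i}^{J'}$ if the states in all slots at $u$ agree, and zero otherwise. The next rail edge therefore passes a sequence of the same form to the next vertex. At the last vertex $J'=0$. Thus every vertex forces its states to agree, with factor one, which proves the claim.

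Some $r\times r$ minor of $\widehat{\mathcal T}$ is therefore a non-zero Laurent polynomial. It vanishes at $O(L^{m-1})$ of the $L^m$ points whose coordinates are $L$th roots of unity. Wrap $\mathcal T$ modulo $L$ to form a block circulant matrix. By the discrete Fourier transform, its rank is the sum of the ranks of $\widehat{\mathcal T}$ at these points, which is at least $rL^m-O(L^{m-1})$.

The circulant agrees with $\mathcal B$ except in rows where some $J_i$ is within a bounded distance of $0$ or $L-1$. There are $O(L^{m-1})$ such rows. So we can fix $L$ with
$$r':={\rm rank}\,\mathcal B\ \ge\ (1-\epsilon)^2(L+\Delta)^m\prod_iN_i .$$

\step{6. Real tables.} Replace each $h_v$ by ${\rm Re}\,h_v+\zeta\,{\rm Im}\,h_v$. This keeps the zero means, the windows, the bounds on degrees and coefficients, and the repetition of one array of coefficients from window to window. So the block structure and the convergence in Step~4 persist. The limit $\mathcal B$ is polynomial in $\zeta$, and has rank $r'$ at $\zeta={\rm i}$. It therefore has rank at least $r'$ at some real $\zeta$. With this choice $h$ is a probe.

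\step{7. Counting.} There are $c>0$ and $\xi_0$ such that $\mathcal B_\xi$ has at least $r'$ singular values above $c$ whenever $\min_i\xi_i\ge\xi_0$. The number of these $\xi$ with $\kappa\cdot\xi\le t$ is $(1+o(1))\,t^m/(m!\prod_i\kappa_i)$. Hence
$$-\log\sigma_n(K[h])\le(1+o(1))\Big(\frac{m!\,n\prod_i\kappa_i}{r'}\Big)^{1/m}.$$
Using $s_u\le N_i\lambda_u$ and the inequality of arithmetic and geometric means,
$$\Big(\frac{\prod_i\kappa_i}{r'}\Big)^{1/m}\le\frac{1+\epsilon}{(1-\epsilon)^{2/m}}\ \prod_i\Big(\sum_{u\in R_i}\beta_u\lambda_u\Big)^{1/m}\le\frac{1+\epsilon}{(1-\epsilon)^{2/m}}\cdot\frac1m\sum_u\beta_u\lambda_u .$$
The right side can be made arbitrarily close to $\Gamma$. Summing over the first $n$ singular values completes the proof. \done

\pf{Lemma~4}
For a BN let $h(t)=th$ and $D=|V^*|$. For a CEG choose integer heights $\eta(w)$ which increase strictly along links, equal $0$ on $W_a$, and take a common value $D$ on $W_b$. Then put $h_e(t)=t^{\eta(w')-\eta(w)}h_e$ for each edge $e(w,w')$ of a link. In both cases, for any $\alpha$-analytic $f$, the operator $K[f+h(t)]$ is a polynomial in $t$ of degree $D$ with leading coefficient $K[h]$.

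Fix $f$, and take the leading singular vectors of $K[h]$. The polynomial
$$\det\big(\langle\varphi_r,K[f+h(t)]\,\psi_s\rangle\big)_{r,s\le n}$$
has degree $Dn$ and leading coefficient $e^{-\LL_n(K[h])}$. The real $t$ within $n^{-3}$ of one of its roots form a set of measure at most $2Dn^{-2}$. By the Borel--Cantelli lemma and (F2), almost every $t$ satisfies
$$\LL_n(K[f+h(t)])\le\LL_n(K[h])+3Dn\log n\quad\hbox{for all large }n .$$
Now draw $f$ from the Gaussian law of Definition~4, without conditioning on positivity. Singular values are measurable functions of the coefficients. By Fubini's theorem there is a single $t$ for which the display holds almost surely. Because $h$ is a probe, (F4) applies to translation by $h(t)$. So the display also holds almost surely with $f$ in place of $f+h(t)$. Conditioning on an event of positive probability preserves this. \done

\pf{Theorems~1 and~2}
Part (i) follows from Lemmas~1 and~2. For (ii), apply Lemmas~3 and~4 with $\delta=1,\frac12,\frac13,\dots$. Together with Lemma~2, they show that typically
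$$\LL_n:=\LL_n(K[f])\sim c_m\Gamma\,n^{1+1/m}.$$
The increments $-\log\sigma_n$ of $\LL_n$ are non-decreasing. So for $n_-<n<n_+$,
$$\frac{\LL_n-\LL_{n_-}}{n-n_-}\ \le\ -\log\sigma_n\ \le\ \frac{\LL_{n_+}-\LL_n}{n_+-n}.$$
Take $n_\pm=\lfloor(1\pm\epsilon)n\rfloor$, let $n\to\infty$, and then let $\epsilon\to0$. This gives
$$-\log\sigma_n\sim(1+1/m)\,c_m\Gamma\,n^{1/m}=\Gamma\,(m!\,n)^{1/m},$$
and Lemma~1 transfers the result to $\rho_n$. \done

\pf{Corollary~1}
The limit is immediate from (ii). Given a representation of the stated form, truncate the Legendre expansion of each $F$ at degree $t$ in $z$. This approximates the joint density by a kernel of rank $O(t^q)$, with uniform error $O(e^{-ct})$ for some $c>0$. If $q\ge1$ it follows that $\log(1/\rho_n)\ge c'n^{1/q}$ for some $c'>0$ and all large $n$. If $q=0$ the rank is finite. Either conclusion contradicts (ii) when $q<m$. \done

\pf{Corollary~2}
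There are finitely many queries in which $A$ and $B$ consist of indicators and $C$ is empty. For a typical model we can read the width $m(A,B)$ of each of them from the observed distribution. It is zero exactly when $\rho_1=0$, and otherwise it is given by Corollary~1. We put $m(A,\emptyset)=0$. In each graph $H$, an indicator is adjacent only to its parent.

Let $x,y$ be distinct indicators, and let $B$ consist of all the others. If $x$ and $y$ share a parent, that parent separates them from $B$. If their parents differ, each parent has another indicator in $B$, and we get two disjoint paths. So $x$ and $y$ share a parent exactly when $m(\{x,y\},B)\le1$. This recovers the grouping, and with it the number of hidden variables.

Choose two indicators $u',u''$ for each hidden variable $u$. For distinct hidden $u,v$ and a set $Z$ of other hidden variables, put
$$A=\{u'\}\cup\{z':z\in Z\},\qquad B=\{v''\}\cup\{z'':z\in Z\}.$$
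Then $H$ is the moralised ancestral graph of $\{u,v\}\cup Z$, with these indicators attached. If $Z$ d-separates $u$ from $v$, then $Z$ is a separator and $m(A,B)\le|Z|$. If it does not, some path from $u'$ to $v''$ avoids $Z$. Together with the paths $z'zz''$ this gives $|Z|+1$ disjoint paths. So we recover every d-separation statement between pairs of hidden variables, and these determine the Markov equivalence class. \done

\end{document}
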